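# A Short Proof of an Approximation Theorem for Separated Continuous Linear Programs: Multicommodity Flow with Holding Costs and Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the approximation theorem of Fleischer and Sethuraman for the multicommodity flow problem with holding costs. For a network with nonnegative linear flow and holding costs, the theorem provides a drainage of cost at most $(1+\varepsilon)\mathsf{OPT}+\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. The number of pieces in the drainage is linear in $1/\sqrt{\varepsilon}$ and logarithmic in $1/\delta$. The original proof shows that the optimal holding cost is convex in time, and then compares areas under its graph. Ours uses no property of optimal solutions. We cut time into windows whose lengths grow by a factor $q$, and place the mean state of an arbitrary drainage over each window at the midpoint of that window. Linear interpolation of these states is feasible, and its cost is bounded using the single inequality $(q^{-1}+2+q)/4\le 1+\varepsilon$.

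The argument also covers explicitly listed flow paths and convex holding costs. Over a finite horizon, it covers general constraint matrices and, given a bound on the holding cost rate, piecewise constant data.

## 1 Introduction

We study the problem of emptying a fluid network at minimum cost. Fleischer and Sethuraman [7] gave the first polynomial-time approximation scheme for this problem, and our purpose is to prove their theorem more simply. We first state the problem and recall where it arises. We then review earlier work and explain what is new in the proof.

### 1.1 Problem description and formulation

A directed network has node set $V\cup\{s\}$ and arc set $A$, and carries $K$ commodities. The sink $s$ absorbs flow, so no arc leaves it. Commodity $k$ has supply $d_k^\circ(v)$, storage capacity $a_k(v)$ and holding cost $h_k(v)$ at each node $v\in V$. It has rate capacity $\mu_k(e)$ and flow cost $c_k(e)$ on each arc $e$. All data are nonnegative, and capacities may be infinite. If $\mu_k(e)=0$, then commodity $k$ cannot use $e$, and we delete the corresponding variable.

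For a vector $x=(x_k(e))$, let $(Gx)_k(v)$ be the net outflow of commodity $k$ from $v\in V$. Let
$$(Mx)(e)=\sum_k \frac{x_k(e)}{\mu_k(e)}$$
be the time that arc $e$ needs to carry $x$. A *control* is a locally integrable vector $f(t)$ of flow rates. Its cumulative flow $F$ and storage $d$ are
$$F(t)=\int_0^t f(\theta)\,d\theta,\qquad d(t)=d^\circ-GF(t),$$
and it must satisfy
$$f(t)\ge 0,\qquad Mf(t)\le \mathbf 1,\qquad 0\le d(t)\le a\qquad\text{for all } t\ge0 .$$
A control is a *drainage* if $F(\infty)$ is finite and $GF(\infty)=d^\circ$. There is no deadline.

**The multiflow problem with holding costs (MHC).** Find a drainage that minimizes
$$\operatorname{cost}(f)=c^{\mathsf T}F(\infty)+\int_0^\infty h^{\mathsf T}d(t)\,dt .$$

We write $\mathsf{OPT}$ for the infimum. This is the *free flow* version of the problem. The *fixed paths* version, in which the routes are prescribed, is treated in Section 4.2.

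### 1.2 Motivation

Suppose that the jobs in a job shop or multiclass queueing network are made infinitely divisible, and that a machine may share its effort among them. Machines then become arcs, buffers become nodes, and the cost of work in progress becomes a holding cost. The resulting fluid relaxation is a separated continuous linear program (SCLP), a model introduced by Anderson [2]. Its solution serves as a guide for scheduling the discrete system, so one wants a control that has both low cost and few changes of rate.

### 1.3 Previous work and related problems

Anderson, Nash and Perold [3] proved that an SCLP with linear data has a piecewise constant optimal solution, under a boundedness assumption. Pullan [11] and Luo and Bertsimas [10] gave convergent algorithms that refine a partition of time, and Weiss [13] gave a finite simplex algorithm. Other approximations use uniform partitions [12] or polynomial decision rules [4].

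Fleischer and Sethuraman [7] showed that one linear program, on a partition fixed in advance, gives a polynomial-time scheme for MHC. Their Theorem 4.1 uses a number of intervals linear in $1/\varepsilon$, and their Theorem 4.2 improves this to $1/\sqrt\varepsilon$. The proof starts from an optimal control and a bound on its finishing time. It has four further steps.

1. An exchange argument shows that the optimal holding cost rate is convex and decreasing in time.
2. This yields two lower bounds, one from a step function and one from extrapolated chords.
3. The gap to the step function is bounded in horizontal strips, which gives the first theorem.
4. The gap to the chords is bounded by stacking triangles and comparing them across consecutive scales, which gives the second.

We know of no other proof of the second theorem.

Several of our ingredients have precedents. Solving a single linear program on a geometric partition is the method of [7], and such partitions appeared earlier in scheduling [9] and in flows over time [8]. Both [7] and [8] also average flows over time. Pullan [11] obtains a lower bound, justified by duality, from a linear program with additional variables at interval midpoints. Our Lemma 3.3 can be viewed as a primal form of that bound, without the constraints at the interval endpoints. Finally, interpolating local means is a standard device in numerical analysis [5], and interpolation at the midpoints of a time grid is used to obtain second-order accuracy in parabolic control [6].

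### 1.4 Our Contribution

We prove Theorem 4.2 of [7], and hence also their Theorem 4.1, without any of the four steps above. We need neither the existence of an optimal control nor a bound on its finishing time.

The discretization in [7] preserves the *value* of the storage at each breakpoint. These values determine little about the holding cost unless the shape of the storage curve is known. We instead use the *mean* of the storage over a window centered at each breakpoint, which records the holding cost in that window exactly. Our main observation is that these means are themselves the states of a feasible control (Lemma 3.2). The upper and lower bounds then become two linear functions on the same polyhedron, and we compare them coefficient by coefficient.

The complete proof is in Sections 2, 3 and 4.1. The remaining sections extend it.

## 2 Preliminaries

### 2.1 Input form and size

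Let $n=|V|$ and $m=|A|$. Every finite number in the input is a ratio of integers that are at most $U$. Put
$$T:=nKU^2 .$$
The total supply is at most $nKU$, every entry of $M$ is at most $U$, and $h^{\mathsf T}d^\circ\le T$.

We take $0<\varepsilon,\delta\le1$, and may round both down to reciprocals of integers. As in [7], the size of a piecewise constant control is measured by its number of pieces, each of which is described by at most $Km$ rates.

### 2.2 Notation and standard facts

Inequalities between vectors are componentwise. We use two standard results.

- A linear program with rational data can be solved in time polynomial in its encoding length (Khachiyan's theorem).
- Suppose a nonnegative single-commodity flow has nonnegative net outflow at every node other than $s$. Then it is a sum of flows on directed cycles and on simple paths ending at $s$. The paths starting at $v$ carry exactly the net outflow of $v$ [1, Chapter 3].

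## 3 Structure and Use of the Discretization

Section 3.1 writes piecewise constant drainages as the points of a polyhedron. Section 3.2 contains the averaging argument, and Section 3.3 uses it to map every drainage into that polyhedron.

### 3.1 The time-expanded linear program

Fix breakpoints $0=t_0<t_1<\dots<t_{N+1}$. The variables $x_i$ and $y_i$ represent the cumulative flow and the storage at time $t_i$. Let $X$ be the polyhedron defined by $x_0=0$, $y_{N+1}=0$, and
$$y_i=d^\circ-Gx_i,\qquad 0\le y_i\le a\qquad(0\le i\le N+1),\tag{1}$$
$$x_{i+1}-x_i\ge0,\qquad M(x_{i+1}-x_i)\le (t_{i+1}-t_i)\mathbf 1\qquad(0\le i\le N).\tag{2}$$
Since $x$ determines $y$, we denote a point of $X$ by $x$. Put $w_0=t_1/2$, and $w_i=(t_{i+1}-t_{i-1})/2$ for $1\le i\le N$.

**Lemma 3.1** *Every $x\in X$ yields a drainage with $N+1$ constant pieces and cost*
$$C(x):=c^{\mathsf T}x_{N+1}+\sum_{i=0}^N w_i\,h^{\mathsf T}y_i .$$

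**Proof:** Send flow at rate $(x_{i+1}-x_i)/(t_{i+1}-t_i)$ during $[t_i,t_{i+1})$, and stop at $t_{N+1}$. These rates are feasible by (2). The storage moves linearly from $y_i$ to $y_{i+1}$, so it is feasible by (1), and it ends at zero. The trapezoid rule gives its integral exactly, as $\sum_{i=0}^N w_iy_i$. □

### 3.2 Averaging over windows

A *window* is a closed interval of time, possibly of length zero. Let $I_0,I_1,\dots$ be windows, each beginning where the previous one ends. Let $I_i$ have length $\ell_i$ and midpoint $t_i$, so that $t_{i+1}-t_i=(\ell_i+\ell_{i+1})/2$. The *window means* of a control are
$$x_i=\int_{-1/2}^{1/2}F(t_i+u\ell_i)\,du,\qquad y_i=\int_{-1/2}^{1/2}d(t_i+u\ell_i)\,du .$$

**Lemma 3.2** *The window means of any control satisfy the constraints (1) and (2), with the midpoints as breakpoints.*

**Proof:** The linear constraints $d=d^\circ-GF$ and $0\le d\le a$ hold at all times, so they hold for the means. This is (1).

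For each $u\in[-\frac12,\frac12]$, the time $t_i+u\ell_i\in I_i$ is no later than the time $t_{i+1}+u\ell_{i+1}\in I_{i+1}$. The flow sent between these two times,
$$z(u)=F(t_{i+1}+u\ell_{i+1})-F(t_i+u\ell_i),$$
therefore satisfies
$$z(u)\ge0,\qquad Mz(u)\le\bigl(t_{i+1}-t_i+u(\ell_{i+1}-\ell_i)\bigr)\mathbf 1 .$$
Integrate over $u$. The integral of $z(u)$ is $x_{i+1}-x_i$ and the integral of $u$ is zero, which gives (2). □

### 3.3 A lower bound

Now take windows $I_0=\{0\},I_1,\dots,I_{N+1}$ with $0=\ell_0<\ell_1\le\dots\le\ell_{N+1}$ and $\ell_N\ge T$. Define $X$ using their midpoints.

**Lemma 3.3** *For every drainage $f$ there is a point $x\in X$ with*
$$L(x):=c^{\mathsf T}x_{N+1}+\sum_{i=1}^N\ell_i\,h^{\mathsf T}y_i\ \le\ \operatorname{cost}(f).$$

**Proof:** For $0\le i\le N$, let $x_i,y_i$ be the window means of $f$. Then $x_0=0$, and by Lemma 3.2 it remains only to choose the last step, which must empty the network.

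The static flow $F(\infty)-x_N$ is nonnegative and has net outflow $y_N$. Decompose each commodity into paths and cycles, discard the cycles, and call the result $g$. The paths are simple, and together they carry the total amount stored in $y_N$. This is at most the total supply $nKU$, since no flow leaves $s$. Hence
$$Mg\le T\,\mathbf 1\le (t_{N+1}-t_N)\mathbf 1 .$$
Setting $x_{N+1}=x_N+g$ gives $y_{N+1}=0$, so $x\in X$.

Finally, $x_{N+1}\le F(\infty)$ and $\sum_{i=1}^N\ell_iy_i=\sum_{i=1}^N\int_{I_i}d(t)\,dt\le\int_0^\infty d(t)\,dt$. The bound follows because $c,h\ge0$. □

## 4 An Approximation Scheme for Minimum Cost Control

### 4.1 Free flow controls

Set
$$r=\lceil1/\sqrt\varepsilon\,\rceil,\qquad q=1+\frac2r,\qquad \rho=\frac{\delta}{T},\qquad N=1+r\Bigl\lceil\log_3\frac{T^2}{\delta}\Bigr\rceil ,$$
and use windows of lengths $\ell_0=0$ and $\ell_i=\rho q^{i-1}$ for $1\le i\le N+1$. Bernoulli's inequality gives $q^r\ge3$, so $\ell_N\ge T$, as Section 3.3 requires. The algorithm minimizes $C$ over $X$ and returns the drainage of Lemma 3.1.

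**Theorem 4.1** *If an instance of MHC has a drainage, the algorithm returns one of cost at most $(1+\varepsilon)\mathsf{OPT}+\delta$ with*
$$O\!\left(\frac1{\sqrt\varepsilon}\,\log\frac{2nKU}{\delta}\right)$$
*constant pieces. Otherwise it finds that $X$ is empty. Its running time is polynomial in $n$, $m$, $K$, $\log U$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof:** By Lemmas 3.1 and 3.3, $X$ is nonempty exactly when a drainage exists. In that case $C$, being nonnegative on $X$, attains its minimum.

We compare the coefficients of $C$ and $L$. We have $w_0=\rho/4$, and for $1\le i\le N$,
$$w_i=\frac{\ell_{i-1}+2\ell_i+\ell_{i+1}}4\ \le\ \frac{q^{-1}+2+q}{4}\,\ell_i\ =\ \Bigl(1+\frac{(q-1)^2}{4q}\Bigr)\ell_i\ \le\ (1+\varepsilon)\,\ell_i .\tag{3}$$
Since $y_0=d^\circ$ and $\rho\,h^{\mathsf T}d^\circ\le\delta$, it follows that
$$C(x)\le(1+\varepsilon)L(x)+\delta\qquad\text{for all }x\in X.$$
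By Lemma 3.3, $\min_X C\le(1+\varepsilon)\operatorname{cost}(f)+\delta$ for every drainage $f$. Taking the infimum over $f$ gives the cost bound.

The control has $N+1$ pieces. The linear program has $O(NK(n+m))$ variables and constraints, and each breakpoint is a rational number with $O(N\log(r+2)+\log(T/\delta))$ bits. It can therefore be solved in the stated time. □

**Remarks** 1. The source of the square root is visible in (3). The excess $w_i-\ell_i$ is one quarter of a second difference of the window lengths, so it is quadratic in $q-1$.

2. Minimizing $L$ over $X$ gives a computable certificate of quality, since
$$\min_X L\le\mathsf{OPT}\le\min_X C\le(1+\varepsilon)\min_X L+\delta.$$

3. The point built in Lemma 3.3 does not depend on the costs. Its drainage sends no more of any commodity through any arc than $f$ does, and its storage $\tilde d$ satisfies $\int\tilde d\le(1+\varepsilon)\int d+\rho d^\circ/4$ in every component.

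4. The theorem remains true if a drainage is only required to satisfy $d(\tau_j)\to0$ along some sequence $\tau_j\to\infty$, with flow cost $\int_0^\infty c^{\mathsf T}f$. In Lemma 3.3, remove the cycles from $F(\tau_j)-x_N$ for large $j$. The resulting flows carry at most $nKU$ on each arc, and any limit point serves as $g$.

### 4.2 Fixed flow paths

Suppose that each supply $d_k^\circ(v)$ must follow walks to $s$ chosen from a list given in the input. The walks need not be simple. Let $\Lambda$ be the largest number of arcs in a walk.

**Corollary 4.2** *Theorem 4.1 holds for the fixed paths version, with $\Lambda nKU$ in place of $nKU$ in the bound on the number of pieces, and with running time also polynomial in the total length of the lists.*

**Proof:** Give each supply its own start node. Join this node to $s$ by one new path for each permitted walk, with a separate copy of every arc and intermediate node that the walk visits. Copies inherit their costs. Each original arc capacity or storage capacity now bounds a sum over copies. The drainages of this network are exactly the drainages that follow the permitted walks.

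The constraints are still linear, so the proofs of Lemmas 3.1 and 3.2 are unchanged. In Lemma 3.3, a path contains at most $\Lambda$ copies of any original arc. It therefore suffices to take $T=\Lambda nKU^2$. □

### 4.3 Infinite capacity arcs

One may wish to allow instantaneous shipments on arcs of infinite capacity, so that $F$ has jumps. The proofs use only that $F(0)=0$, that $F$ is nondecreasing, that $M(F(\tau)-F(\sigma))\le(\tau-\sigma)\mathbf 1$ for $\sigma\le\tau$, and that the storage is feasible. Theorem 4.1 therefore holds when $\mathsf{OPT}$ is taken over this larger class, with no change to the algorithm.

## 5 Generalizations

We now treat the three extensions considered in [7]. Throughout, $r$ and $q$ are as in Section 4.1, the data are rational, and $\mathsf{OPT}$ denotes the infimum for the problem at hand.

### 5.1 Piecewise constant data

Let a finite horizon $[0,\beta]$ be divided into $p$ phases. In phase $j$ the constraints are
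$$\dot d=\lambda_j-G_jf,\qquad f\ge0,\qquad M_jf\le b_j,\qquad 0\le d\le a_j .$$
The cost rate is $c_j^{\mathsf T}f+h_j^{\mathsf T}d$, with $c_j,h_j\ge0$. The matrices are arbitrary. New supplies may be added at the start of each phase, and $d(\beta)=0$ may be required.

We assume that the input includes a bound $B$ on the holding cost rate of every feasible control. In a network, the largest holding cost times the total amount ever supplied is such a bound.

**Theorem 5.1** *If this problem is feasible, a control of cost at most $(1+\varepsilon)\mathsf{OPT}+\delta$ with $O\bigl(p\,\varepsilon^{-1/2}\log(2+p\beta B/\delta)\bigr)$ pieces can be found in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof:** Put $N=1+r\lceil\log_3(2+p\beta B/\delta)\rceil$. Cover each phase by windows of lengths
$$0,\ \rho,\ \rho q,\ \dots,\ \rho q^{N-1},\ \rho q^{N-1},\ \dots,\ \rho q,\ \rho,\ 0,$$
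choosing $\rho$ so that they fill the phase exactly. Then $\rho\le\beta/q^{N-1}$, so $\rho B\le\delta/p$.

Take any feasible control and interpolate its window means within each phase. The proof of Lemma 3.2 applies with $b_j$ in place of $\mathbf 1$. The inflow $\lambda_j$ is accounted for exactly, because the mean of a linear function over a window is its value at the midpoint. The two windows of length zero preserve the initial state, the final state and the total flow of the phase. Hence the phases fit together into a feasible control with the same flow cost.

Every window of positive length $\ell_i$ has one neighbor of length at most $\ell_i/q$ and another of length at most $q\ell_i$, so (3) holds. The two ends of a phase each have trapezoid weight $\rho/4$, and together add at most $\delta/p$ to the cost. The best control with these breakpoints, which is found by a linear program, therefore meets the bound. □

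### 5.2 Convex holding costs

In MHC, replace $h^{\mathsf T}d$ by $\phi(d)$, where $\phi$ is continuous, convex and nonnegative, and $\phi(0)=0$. Use the windows of Section 4.1, with $T$ increased if necessary so that $T\ge\phi(d^\circ)$.

**Theorem 5.2** *Any point of $X$ that minimizes $c^{\mathsf T}x_{N+1}+\sum_{i=0}^N w_i\phi(y_i)$ to within $\delta/2$ yields a drainage of cost at most $(1+\varepsilon)\mathsf{OPT}+\delta$.*

**Proof:** The trapezoid rule overestimates the integral of a convex function, so the drainage of Lemma 3.1 costs at most this objective. For the point built in Lemma 3.3, Jensen's inequality gives $\ell_i\phi(y_i)\le\int_{I_i}\phi(d(t))\,dt$. By (3), the objective at that point is at most $(1+\varepsilon)\operatorname{cost}(f)+\delta/4$. □

If $\phi$ is a sum of maxima of explicitly given affine functions, this minimization is again a linear program of polynomial size.

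### 5.3 General dynamics

Let $G$ and $M$ be arbitrary matrices, let $c,h\ge0$, and let $0\le d^\circ\le a$. Consider minimizing $\int_0^\beta(c^{\mathsf T}f+h^{\mathsf T}d)\,dt$ over all controls on a finite horizon $[0,\beta]$, with no condition on $d(\beta)$. Here no bound $B$ is needed.

**Theorem 5.3** *A control of cost at most $(1+\varepsilon)\mathsf{OPT}+\delta$ with $O\bigl(\varepsilon^{-1/2}\log(2+\beta h^{\mathsf T}d^\circ/\delta)\bigr)$ pieces can be found in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof:** Put $N=1+r\lceil\log_3(2+\beta h^{\mathsf T}d^\circ/\delta)\rceil$. Fill $[0,\beta]$ with windows of lengths $0,\rho,\rho q,\dots,\rho q^{N-1}$, so that $\rho\,h^{\mathsf T}d^\circ\le\delta$. Interpolate the window means of any control, and stop all flow at $t_N$. The result is feasible by Lemma 3.2, and its flow cost is no larger.

The state $y_0$ has weight $\rho/4$, and the weights of $y_1,\dots,y_{N-1}$ satisfy (3). The state $y_N$ has weight $(\ell_{N-1}+\ell_N)/4+\ell_N/2\le\ell_N$. Optimizing over the controls with these breakpoints gives the result. □

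## 6 Conclusions

The guarantee of Fleischer and Sethuraman follows from two facts. The window means of any control are the states of a feasible control at the window midpoints. For geometric windows, the trapezoid weight of each midpoint exceeds the length of its window by at most a second-order term. Neither fact involves optimality, which is why the same proof applies to piecewise constant data, where the holding cost need not decrease over time.
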